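\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELI}{\ensuremath{\mathcal{ELI}}}
\newcommand{\ELb}{\ensuremath{\mathcal{EL}_\bot}}
\newcommand{\ELIb}{\ensuremath{\mathcal{ELI}_\bot}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\Amc}{\mathcal{A}}\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Cmc}{\mathcal{C}}\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Lmc}{\mathcal{L}}\newcommand{\Mmc}{\mathcal{M}}
\newcommand{\Omc}{\mathcal{O}}\newcommand{\Rmc}{\mathcal{R}}
\newcommand{\Tmc}{\mathcal{T}}\newcommand{\Umc}{\mathcal{U}}
\newcommand{\ind}{\mathsf{ind}}\newcommand{\ad}{\mathsf{ad}}
\newcommand{\rk}{\mathsf{rk}}\newcommand{\op}{\mathsf{op}}

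\title{Fitting Rewritable Ontologies to ABox and Query Examples:\\
Undecidability for \ELb{} and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of fitting an ontology to positive and negative
examples $(\Amc,q)$ when the queries must also be rewritable into a
database query language. For \ALC{} and atomic queries, one can decide
whether a fitting ontology exists, and one can decide whether a given
ontology admits first-order rewritings. We show that it is undecidable
whether some ontology has both properties. More generally, undecidability
holds for every ontology language that contains \ELb{} or monadic Datalog,
and for every rewriting target between unions of conjunctive queries
(UCQs) and linear Datalog. Atomic queries, one fixed positive example, and
one negative example suffice. For \EL{} and \ELI, which lack the bottom
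concept, the problem is still undecidable when the target is linear
Datalog. When the target is UCQs and the examples use atomic queries, it
is in \textsc{PTime} for these two logics.
\end{abstract}

\section{Introduction}

An object that is fitted to examples is usually meant to be put to work
afterwards. A synthesized program has to terminate, and a query that was
obtained from examples has to run on the database system at hand. In
ontology-mediated querying, the corresponding requirement is
\emph{rewritability}: the ontology is compiled into the query, and the
result is handed to a conventional database system \citep{DLLite,Xiao}.
The classical targets of this compilation are first-order logic (FO) and
unions of conjunctive queries (UCQs). A more generous target is linear
Datalog, which contains conjunctive regular path queries and models the
linear recursion of SQL \citep{LS,ABO}.

\citet{FGL} proposed to construct ontologies for querying from examples
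$(\Amc,q)$, with $\Amc$ an ABox and $q$ a query. An ontology $\Omc$ fits
if $\Amc\cup\Omc\models q$ holds for the positive examples and fails for
the negative ones. They determined the complexity of fitting existence for
the description logics (DLs) \ALC{} and \ALCI, and \citet{GL} did the same
for Horn DLs. The resulting ontologies come with no guarantee of
rewritability.

In this article, we ask whether a collection of examples admits a fitting
ontology that is rewritable. We concentrate on atomic queries (AQs), where
there is every reason to expect an algorithm. Fitting existence is in
\textsc{PTime} for \ELb{} and \textsc{coNP}-complete for \ALCI.
FO-rewritability of a given ontology is decidable even for \ALCI{}
\citep{BCLW}. Moreover, the behavior of an \ELb-ontology on AQs is that of
a finite tree automaton.

Our main result is that there is no such algorithm. From a two-counter
machine, we compute one negative example and combine it with a fixed
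positive example. If the machine halts, then the two examples are fitted
by an \ELb-ontology under which every UCQ has a UCQ rewriting. If it does
not halt, then under no fitting ontology, \emph{in any logic whatsoever},
can the query from the examples be rewritten into linear Datalog. Because
of this gap, decidability cannot be regained by moving to a more
expressive ontology language, by adding auxiliary symbols, or by admitting
linear recursion in rewritings.

We also determine what happens below \ELb. For \EL{} and \ELI{} and the
target UCQ, we characterize the existence of a rewritable fitting ontology
by a greatest fixpoint and obtain a polynomial time algorithm. Adding
$\bot$, which leaves the complexity of plain fitting unchanged \citep{GL},
thus takes the problem from \textsc{PTime} to undecidable. For the target
linear Datalog, already \EL{} is undecidable. Table~\ref{tab} gives an
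overview.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
& no requirement & UCQ (or FO) & linear Datalog\\
\midrule
\EL, \ELI & in \textsc{PTime} & in \textsc{PTime} & undecidable\\
\ELb, \ELIb & in \textsc{PTime} & undecidable & undecidable\\
\ALC, \ALCI & \textsc{coNP}-complete & undecidable & undecidable\\
\bottomrule
\end{tabular}
\caption{Fitting to ABox-AQ examples, by rewriting target. The first
column is due to \citet{GL} and \citet{FGL}. The others are proved here.}
\label{tab}
\end{table}

The undecidability proof does not use a grid. A positive example acts as a
rule that can be unfolded into trees, and a rewriting can inspect only a
narrow part of each such tree. When unfolding and narrowing alternate, the
\emph{order} in which the leaves are unfolded starts to matter. We force
this order, read backwards, to be a computation of the machine.

Longer proofs are deferred to the appendix.

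\paragraph{Related Work.}
Closest to our work are \citet{FGL} and \citet{GL}, from whom we take the
setting and the reading of positive examples as rules. \citet{HJLR} fit
ontologies to interpretations. Rewritability of a \emph{given}
ontology-mediated AQ is decidable for Horn DLs and FO \citep{BLW}, for
\ALCI{} and FO \citep{BCLW}, and for \EL{} and linear Datalog \citep{LS}.
Likewise, boundedness is decidable for monadic Datalog \citep{CGKV}. The
related undecidability results of \citet{GMSV} and \citet{Botoeva} use
non-monadic recursion and first-order mappings, respectively, and we have
neither. Our problem can also be viewed as one of approximation.
\citet{CK} approximate Datalog queries by non-recursive queries, and
\citet{HLMW} approximate ontologies in Horn DLs. Approximating the query
is not enough in our setting, since the consequences of an ontology can
trigger further consequences.

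\section{Preliminaries}

\subsection*{Description Logic}

We use standard notation \citep{Baader}. \ELI-concepts are built from
$\top$ and concept names using $C\sqcap D$ and $\exists\rho.C$, where
$\rho$ is a role name $r$ or an inverse role $r^-$. In \EL, there are no
inverse roles. An \emph{$\Lmc$-role} is a role admitted in $\Lmc$. Adding
$\bot$ gives \ELb{} and \ELIb, and adding negation gives \ALC{} and \ALCI.
An $\Lmc$-ontology is a finite set of concept inclusions (CIs)
$C\sqsubseteq D$ between $\Lmc$-concepts. A \emph{monadic Datalog
ontology} is a finite set of rules $\varphi(x,\bar y)\to P(x)$, with $P$ a
concept name and $\varphi$ a conjunction of concept and role atoms. When
we name no language, an \emph{ontology} is any object that determines a
class of interpretations, its models.

An \emph{ABox} $\Amc$ consists of a finite set $\ind(\Amc)$ of individuals
and finitely many assertions $P(a)$ and $r(a,b)$ about them. We also write
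$r^-(b,a)$ for $r(a,b)$. An individual need not occur in an assertion,
which amounts to admitting assertions $\top(a)$. A \emph{$\Sigma$-ABox}
uses only concept and role names from the signature $\Sigma$. We view
ABoxes as finite interpretations and speak of their homomorphisms and
(connected) components. Homomorphisms need not preserve individual names.
Under the standard names assumption, $\Amc\cup\Omc\models q$ means that
$q$ holds in all common models of $\Amc$ and $\Omc$.

Let $\Lmc\in\{\EL,\ELI\}$. An \emph{$\Lmc$-simulation} from $\Amc$ to
$\Bmc$ is a relation $Z\subseteq\ind(\Amc)\times\ind(\Bmc)$ such that for
all $(a,b)\in Z$: if $P(a)\in\Amc$, then $P(b)\in\Bmc$; and if
$\rho(a,a')\in\Amc$ with $\rho$ an $\Lmc$-role, then $\rho(b,b')\in\Bmc$
for some $b'$ with $(a',b')\in Z$. The following is standard, see for
instance \citet{LW} and \citet{GL}.

\begin{lemma}\label{lem:sim}
Let $\Lmc\in\{\EL,\ELI\}$ and let $\Omc$ be an $\Lmc$-ontology. If
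$\Amc\cup\Omc\models Q(a)$ with $Q$ a concept name, and some
$\Lmc$-simulation from $\Amc$ to $\Bmc$ contains $(a,b)$, then
$\Bmc\cup\Omc\models Q(b)$.
\end{lemma}

\subsection*{Queries and Rewritings}

UCQs and Datalog programs are defined as usual. They may use atoms
$\top(x)$, but no individual names, negation, or inequality. Their answers
are thus preserved under homomorphisms. A Datalog program is \emph{linear}
if each rule body has at most one intensional atom. A query $q'$ is a
\emph{rewriting} of a query $q$ under $\Omc$ over $\Sigma$ if, on every
$\Sigma$-ABox $\Amc$, the answers to $q'$ are exactly the tuples $\bar a$
over $\ind(\Amc)$ with $\Amc\cup\Omc\models q(\bar a)$. If $\Omc$ can be
expressed in FO without equality and constants, as is the case for all
languages named above, then a query $Q(x)$ has an FO rewriting if and only
if it has a UCQ rewriting \citep{Rossman,BCLW}.

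A \emph{path decomposition} of an ABox is a sequence of sets of
individuals, called bags, such that each individual occurs in a non-empty
interval of bags and the individuals of each role assertion share a bag.
The bags that meet a connected set of individuals then form an interval.
The \emph{width} of an ABox is the least $k$ such that it has a path
decomposition with bags of size at most $k$. Only the empty ABox has
width~$0$. Passing to a sub-ABox does not increase the width, and complete
binary trees have unbounded width \citep{EST}. We need the following
well-known fact \citep{Dalmau}.

\begin{lemma}\label{lem:width}
Let $\Pi$ be a linear Datalog program with at most $k$ variables per rule,
and let $a$ be an answer to $\Pi$ on $\Amc$. Then there are an ABox
$\Amc'$ of width at most $k$, an answer $a'$ to $\Pi$ on $\Amc'$, and a
homomorphism from $\Amc'$ to $\Amc$ that maps $a'$ to $a$.
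\end{lemma}
\begin{proof}
A derivation is a sequence of ground rule instances. Take a disjoint copy
of each instance. In consecutive copies, identify the copies of each
individual that occurs in the intensional atom linking them. The
extensional atoms form $\Amc'$, and the instances provide the bags.
\end{proof}

\subsection*{ABox Examples and the Rewritable Fitting Problem}

An \emph{ABox-AQ example} is a pair $(\Amc,Q(a))$ with $Q$ a concept name
and $a\in\ind(\Amc)$. Let $E=(E^+,E^-)$ be a pair of finite sets of such
examples, with pairwise disjoint sets of individuals. An ontology $\Omc$
\emph{fits} $E$ if $\Amc\cup\Omc\models Q(a)$ holds for every example in
$E^+$ and for no example in $E^-$.

Let $\Rmc$ be a query language. We call $\Omc$ \emph{$\Rmc$-rewritable for
$E$} if, for each concept name $Q$ queried in $E$, the query $Q(x)$ has a
rewriting in $\Rmc$ under $\Omc$ over the signature of $E$.
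\emph{$\Rmc$-rewritable $\Lmc$-ontology fitting} is the problem to decide,
given $E$, whether some $\Lmc$-ontology fits $E$ and is $\Rmc$-rewritable
for $E$. The ontology may use symbols that do not occur in $E$.

This is a weak notion of rewritability. At the other extreme, we call
$\Omc$ \emph{fully UCQ-rewritable} if every UCQ has a UCQ rewriting under
$\Omc$ over the signature of all concept and role names. Our results on
UCQ rewritings hold for both notions.

\begin{example}\label{ex}
Let $E$ consist of the positive example $(\{r(a,b),A(b)\},A(a))$ and the
negative example $(\{r(c,c)\},A(c))$. The ontology
$\{\exists r.A\sqsubseteq A\}$ fits $E$. Under it, $A(x)$ expresses
reachability and has no UCQ rewriting. The \ELb-ontology
\[
\{\;\exists r.A\sqsubseteq A,\quad \exists r.\exists r.A\sqsubseteq\bot\;\}
\]
also fits $E$, and it is fully UCQ-rewritable. It stops the recursion by
forbidding a pattern that does not occur in the negative example.
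\end{example}

\section{UCQ Rewritings in \EL{} and \ELI}\label{sec:el}

We begin with the case that can be decided. Without $\bot$, a
UCQ-rewritable ontology sees only a bounded neighborhood of the queried
individual \citep{BLW}. It thus cannot tell a deep derivation from one
that never ends. This suggests applying the positive examples inductively
at each individual, but coinductively along role assertions.

Fix $\Lmc\in\{\EL,\ELI\}$ and a collection $E$ with signature $\Sigma$.
Let $\Amc^+$ be the union of the ABoxes in $E^+$, and take a fresh concept
name $V_a$ for each $a\in\ind(\Amc^+)$. For an ABox $\Bmc$, let $\Bmc_0$
be the set of all assertions $X(b)$ with $b\in\ind(\Bmc)$ and $X$ a
concept name from $\Sigma$ or of the form $V_a$. Let $\Bmc_{i+1}$ be the
least set that contains the concept assertions of $\Bmc$ over $\Sigma$ and
is closed under two rules:
\begin{description}
\item[(R1)] add $V_a(b)$ if $P(b)\in\Bmc_{i+1}$ for all $P(a)\in\Amc^+$,
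and for all $\rho(a,a')\in\Amc^+$ with $\rho$ an $\Lmc$-role there is
$\rho(b,b')\in\Bmc$ with $V_{a'}(b')\in\Bmc_i$;
\item[(R2)] add $Q(b)$ if $V_a(b)\in\Bmc_{i+1}$ and $(\Amc,Q(a))\in E^+$.
\end{description}
By monotonicity, $\Bmc_0\supseteq\Bmc_1\supseteq\cdots$. We write
$\Bmc_\infty$ for the limit.

\begin{theorem}\label{thm:char}
Let $E=(E^+,E^-)$ be a collection of ABox-AQ examples and
$\Lmc\in\{\EL,\ELI\}$. The following are equivalent:
\begin{enumerate}
\item some fully UCQ-rewritable $\Lmc$-ontology fits $E$;
\item some $\Lmc$-ontology fits $E$ and is UCQ-rewritable for $E$;
\item $Q(b)\notin\Bmc_\infty$ for all $(\Bmc,Q(b))\in E^-$.
\end{enumerate}
\end{theorem}

In Example~\ref{ex}, the assertion $A(c)$ survives in all $\Bmc_i$, so the
use of $\bot$ was necessary. Each $\Bmc_{i+1}$ can be computed from
$\Bmc_i$ in polynomial time, and the limit is reached after at most
$|\Bmc_0|$ steps.

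\begin{corollary}
For $\Lmc\in\{\EL,\ELI\}$, UCQ-rewritable $\Lmc$-ontology fitting to
ABox-AQ examples is in \textsc{PTime}.
\end{corollary}

\section{Undecidability}\label{sec:undec}

With $\bot$, a pattern far away from the queried individual can justify an
answer, and the locality used above is lost. Let $S=\{s_1,s_2\}$ and
$T=\{t_1,t_2,t_3\}$ be sets of role names, $R=S\cup T$, and
$\Sigma=R\cup\{A\}$. Our positive example is
\[
e^+=\bigl(\{\rho(a,b_\rho),\,A(b_\rho)\mid\rho\in R\},\ A(a)\bigr).
\]
Two-counter machines are deterministic and start with both counters at
zero. Their halting problem is undecidable \citep{Minsky}.

\begin{theorem}\label{thm:main}
Given a two-counter machine $M$, one can compute an example
$e^-=(\Cmc,A(c_0))$ over $\Sigma$ such that $E_M=(\{e^+\},\{e^-\})$ has
the following properties.
\begin{enumerate}
\item If $M$ halts, then $E_M$ is fitted by
\begin{enumerate}
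\item a fully UCQ-rewritable \ELb-ontology over $\Sigma$,
\item a fully UCQ-rewritable monadic Datalog ontology over $\Sigma$, and
\item an \EL-ontology that is linear Datalog-rewritable for $E_M$.
\end{enumerate}
\item If $M$ does not halt, then no ontology that fits $E_M$ is linear
Datalog-rewritable for $E_M$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
$\Rmc$-rewritable $\Lmc$-ontology fitting is undecidable if
\begin{enumerate}
\item $\Lmc$ contains \ELb{} or monadic Datalog, and the expressive power
of $\Rmc$ lies between UCQs and linear Datalog; or
\item $\Lmc$ contains \EL{} and $\Rmc$ is linear Datalog.
\end{enumerate}
This holds already for $E^+=\{e^+\}$ and a single negative ABox-AQ
example.
\end{corollary}

Point~1 covers \ALC, \ALCI, their extensions, and unrestricted existential
rules. We note two further consequences. First, for the DLs between \ELb{}
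and \ALCI, there is no computable bound on the size of a smallest
FO-rewritable fitting ontology. Otherwise we could test all candidates,
since AQ entailment and FO-rewritability of AQs are decidable
\citep{BCLW}. Second, an AQ under an \EL-ontology is rewritable into
linear Datalog, and thus in \textsc{NL} in data complexity, or else it is
\textsc{PTime}-hard \citep{LS}. So no algorithm separates the collections
$E_M$ for which some fitting \EL-ontology puts $A(x)$ in \textsc{NL} from
those for which all of them make it \textsc{PTime}-hard.

The remainder of this section proves Theorem~\ref{thm:main}. To
\emph{unfold} an assertion $A(x)$ in an ABox means to replace it with
$\rho(x,x_\rho)$ and $A(x_\rho)$ for all $\rho\in R$, where the $x_\rho$
are fresh. An \emph{unfolding} of an ABox is the result of zero or more
such steps. Under a rewritable ontology that fits $e^+$, an answer to
$A(x)$ survives unfolding. By Lemma~\ref{lem:width}, it also survives the
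passage to a suitable homomorphic preimage of bounded width. This gives a
game that starts from $\{A(a)\}$. We unfold, the rewriting replies with a
narrow preimage, and so on. We win if we reach an ABox that contradicts
the negative example. We shall design $e^-$ so that we can win against
every width bound exactly if $M$ runs forever.

\subsection{Erasing Schedules}

We number the positions of a word $w$ from $0$ and write $w[j]$ for its
letters. Let $F\subseteq\{0,1\}^*$ be a set of forbidden words. A
\emph{schedule of length $n$} is a sequence $1^n=w_0,w_1,\dots,w_n=0^n$ of
words outside $F$ in which each word is obtained from the previous one by
changing a single $1$ to $0$. Read backwards, a schedule resembles a run
of a non-erasing machine in the sense of \citet{Wang}.

\begin{lemma}\label{lem:sched}
Given $M$, one can compute $h\geq1$ and a deterministic finite automaton
for a language $F\subseteq\{0,1\}^*$ such that
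\begin{enumerate}
\item $\varepsilon\notin F$, and every word with a prefix in $F$ is in $F$;
\item if $w[j]=0$ and $w[j+h]=1$ for some $j$, then $w\in F$;
\item if $M$ halts, then for some $m\geq1$ there is no schedule of
length~$m$;
\item if $M$ does not halt, then there are schedules of all lengths.
\end{enumerate}
\end{lemma}

We fix $h$ and $F$ from now on. Let $z_0$ be the initial state and
$\delta$ the transition function of the automaton.

\subsection{The Negative Example}

We describe $e^-$ through an auxiliary \ELb-ontology $\Mmc$. It uses a
concept name $B$ and a concept name $V_z$ for each state $z$. Let
$\mathsf{One}$ abbreviate
$\exists t_1.A\sqcap\exists t_2.A\sqcap\exists t_3.A$. For all $s\in S$,
$t\in T$, and states $z$, the ontology $\Mmc$ contains
\begin{gather}
\exists s_1.A\sqcap\exists s_2.A\sqsubseteq A \label{m1}\\
\mathsf{One}\sqsubseteq B\qquad \exists s.B\sqsubseteq B\qquad
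B\sqsubseteq A \label{m2}\\
\mathsf{One}\sqcap\exists s.V_{\delta(z,1)}\sqsubseteq V_z\qquad
(\exists t.\exists s_1.\top)\sqcap\exists s.V_{\delta(z,0)}\sqsubseteq V_z
\label{m3}\\
\top\sqsubseteq V_z\quad\text{if $z$ is accepting}\label{m4}\\
\exists t.V_{z_0}\sqsubseteq\bot.\label{m5}
\end{gather}
The \emph{saturation} of a $\Sigma$-ABox $\Gmc$ is its least extension by
concept assertions that satisfies \eqref{m1} to \eqref{m4}. An individual
$x$ of $\Gmc$
\begin{itemize}
\item is \emph{alive} if $A(x)$ is in the saturation;
\item \emph{shows $1$} if it has an alive $t$-successor for every $t\in T$;
\item \emph{shows $0$} if, for some $t\in T$, it has a $t$-successor with
an $s_1$-successor;
\item is \emph{faulty} if $V_{z_0}(x)$ is in the saturation. Equivalently,
there are a path $x=x_0,\dots,x_\ell$ along roles from $S$ and a word
$w\in F$ of length $\ell$ such that $x_j$ shows $w[j]$ for all $j<\ell$.
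\end{itemize}
An individual may show both bits or neither. All four properties are
preserved under homomorphisms and depend only on the part of $\Gmc$ that
is reachable from $x$ along directed paths. Moreover, $\Gmc$ is consistent
with $\Mmc$ if and only if no individual has a faulty $t$-successor with
$t\in T$.

Informally, $S$-paths are tapes and $T$-edges lead from a tape cell to its
tasks. A cell shows $1$ while all its tasks are alive, and it shows $0$
once one of them has been unfolded. By \eqref{m2}, the start of a tape is
alive until all cells have been erased. Each task is a new instance of the
same problem, and \eqref{m5} demands that its tapes are erased according
to a schedule. We use two roles in $S$ and three in $T$ so that a preimage
of small width cannot keep track of everything.

We turn $\Mmc$ into an ABox by the usual construction of a template from
types \citep{LW,BCLW}. Let $\Gamma$ be the set of subconcepts of concepts
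in $\Mmc$. A \emph{type} is the set of all concepts from $\Gamma$ that
hold at some fixed element of some model of $\Mmc$. The set of types is
computable because satisfiability in \ALC{} is decidable. The individuals
of $\Cmc$ are the types and one further individual $c_0$. Its assertions
are, for $\rho\in R$:
\begin{itemize}
\item $A(\tau)$ if $A\in\tau$;
\item $\rho(\tau,\tau')$ if $\exists\rho.D\in\tau$ whenever
$\exists\rho.D\in\Gamma$ and $D\in\tau'$;
\item $\rho(c_0,\tau)$ if $A\notin\tau$ and $V_{z_0}\notin\tau$.
\end{itemize}
We set $e^-=(\Cmc,A(c_0))$.

\begin{lemma}\label{lem:neg}\mbox{}
\begin{enumerate}
\item $\Cmc\cup\Mmc\not\models A(c_0)$.
\item Let $\Gmc$ be a $\Sigma$-ABox that is consistent with $\Mmc$, and
let $a\in\ind(\Gmc)$ be neither alive nor faulty. Then there is a
homomorphism $g$ from $\Gmc$ to $\Cmc$ with $\rho(c_0,g(a))\in\Cmc$ for
all $\rho\in R$.
\end{enumerate}
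\end{lemma}
\begin{proof}
For Point~1, make each concept name true at the types that contain it. At
$c_0$, make all $V_z$ true and $A$ and $B$ false. Since $c_0$ has no
predecessors, an induction on $D\in\Gamma$ shows that $D$ holds at a type
$\tau$ if and only if $D\in\tau$. Thus the CIs of $\Mmc$ hold at all
types. They hold at $c_0$ because none of its successors satisfies $A$,
$B$, or $V_{z_0}$. For Point~2, the saturation of $\Gmc$ is a model of
$\Mmc$. Map each individual to its type in this model.
\end{proof}

\subsection{Halting Machines}

Assume that $M$ halts. Take $m$ from Lemma~\ref{lem:sched}, and set
$n=m+h$ and $d=n+2$.

A \emph{tree} is a $\Sigma$-ABox $\Tmc$ whose individuals form a non-empty
prefix-closed subset of $R^*$ and whose role assertions are all
$\rho(u,u\rho)$ with $u\rho\in\ind(\Tmc)$. We write $\Tmc|_\ell$ for its
restriction to words of length at most $\ell$. We write $D_\Tmc$ for the
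\EL-concept that describes $\Tmc$. It holds at an element if and only if
$\Tmc$ has a homomorphism that maps $\varepsilon$ to that element.

A \emph{history} is a finite sequence of trees that starts with
$\{A(\varepsilon)\}$ and in which each step unfolds one assertion $A(u)$,
with the new individuals named $u\rho$. In the trees of a history, exactly
the leaves are labeled with $A$. An inner node $x$ has \emph{bit} $1$ if
$xt_1,xt_2,xt_3$ are all leaves, and bit $0$ otherwise. A \emph{fault at
$v$} is an $S$-path of at most $n$ inner nodes that starts at $vt$, for
some $t\in T$, and whose bits spell a word from $F$. A history is
\emph{clean} if none of its trees has a fault at any $v$ with $|v|\leq d$.
We also call the last tree of a clean history \emph{clean}. Define
\begin{align*}
\Omc={}&\{D_{\Tmc|_{2d}}\sqsubseteq A\mid \Tmc\text{ is a clean tree}\}
\ \cup\\
&\{D_\Umc\sqsubseteq\bot\mid \Umc\text{ is a tree of depth at most $4d$
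that is inconsistent with }\Mmc\}.
\end{align*}
This is a finite \ELb-ontology. We refer to its two kinds of CIs as
$A$-CIs and $\bot$-CIs. The next lemma is the place where halting is used:
a clean history cannot erase a long tape near the root.

\begin{lemma}\label{lem:survive}
If $\Tmc$ is clean, $v\in\ind(\Tmc)$, and $|v|\leq d$, then $v$ is alive
in $\Tmc|_{2d}$.
\end{lemma}

For $v=\varepsilon$, this shows that every model of $\Mmc$ is a model of
$\Omc$. By Lemma~\ref{lem:neg}, $\Omc$ therefore fits $e^-$. It fits $e^+$
because the history with one step is clean.

For an ABox $\Bmc$ in any signature, let $\Bmc'$ be obtained by adding
$A(b)$ for each $b$ that satisfies, in $\Bmc$, the left side of an $A$-CI.
One such round is enough.

\begin{lemma}\label{lem:round}
If $\Bmc$ violates no $\bot$-CI, then $\Bmc'$ satisfies all $A$-CIs.
\end{lemma}

\begin{proof}[Proof of Point~1 of Theorem~\ref{thm:main}]
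(a) Every model of $\Bmc$ and $\Omc$ is a model of $\Bmc'$. If $\Bmc'$
violates a $\bot$-CI, then $\Bmc$ is thus inconsistent with $\Omc$.
Otherwise, $\Bmc$ violates none either, and $\Bmc'$ is a model of $\Omc$
by Lemma~\ref{lem:round}. Hence $\Bmc\cup\Omc\models q(\bar b)$, for a UCQ
$q$, if and only if $\Bmc'$ satisfies $q(\bar b)$ or violates a $\bot$-CI.
This condition is a UCQ on $\Bmc'$. To evaluate it on $\Bmc$, replace each
atom $A(x)$ with the disjunction of the left sides of the $A$-CIs, among
which is $A$ itself. The result is equivalent to a UCQ.

(b) Read the $A$-CIs as rules and replace each $D\sqsubseteq\bot$ with
$D(y)\wedge s_1(x,x')\to A(x)$. The new ontology contains the $A$-CIs and
follows from $\Omc$, so it fits $E_M$. If $\Bmc'$ violates no $\bot$-CI,
then $\Bmc'$ is its least model that extends $\Bmc$. Otherwise, the least
such model extends $\Bmc$ by $A(b)$ for all $b$ that have an
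$s_1$-successor. So $A(b)$ holds in the least model if and only if
$A(b)\in\Bmc'$, or $b$ has an $s_1$-successor and $\Bmc'$ violates a
$\bot$-CI. This is a UCQ on $\Bmc$, which we substitute for the atoms
$A(x)$ in a given query.

(c) Replace $\bot$ in $\Omc$ with a fresh concept name $X$, and add
$X\sqsubseteq A$ and $\exists\rho.X\sqsubseteq X$ for all $\rho\in R$.
Models of $\Omc$ with $X$ empty are models of this \EL-ontology, so it
fits $E_M$. We claim that, on a $\Sigma$-ABox $\Bmc$, it entails $A(b)$ if
and only if $A(b)\in\Bmc'$ or a directed path leads from $b$ to an
individual at which $\Bmc'$ violates a $\bot$-CI. This condition is
expressible in linear Datalog, and it is clearly sufficient. If it fails,
let $\Gmc$ be the part of $\Bmc$ reachable from $b$. Then $\Gmc'$ is the
corresponding part of $\Bmc'$. By Lemma~\ref{lem:round}, it is a model of
$\Omc$ in which $A(b)$ is false. Thus $A(b)$ is not entailed on $\Gmc$,
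and by Lemma~\ref{lem:sim} it is not entailed on $\Bmc$.
\end{proof}

\subsection{Non-Halting Machines}

A narrow preimage of a tree need not be a tree. It may contain many copies
of a node, and these may share successors. We keep track of the copies by
addresses. An \emph{addressed ABox} is a $\Sigma$-ABox $\Gmc$ with a map
$\ad\colon\ind(\Gmc)\to R^*$ such that $\rho(x,y)\in\Gmc$ implies
$\ad(y)=\ad(x)\rho$. Its \emph{roots} are the individuals with address
$\varepsilon$, of which there may be any number. Unfoldings of $\Gmc$ are
addressed in the obvious way. A \emph{preimage} of $\Gmc$ is an addressed
ABox that has an address-preserving homomorphism to $\Gmc$. Every ABox
with a homomorphism to $\Gmc$ becomes a preimage by pulling back the
addresses.

We call $\Gmc$ \emph{safe} if no root is faulty and no individual whose
address ends in a role from $T$ is faulty. Safe ABoxes are consistent with
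$\Mmc$. The positions from which we win the game against width $k$ within
$r$ rounds are defined as follows:
\begin{itemize}
\item $W_{k,0}$ consists of the safe addressed ABoxes in which no root is
alive;
\item $W_{k,r+1}$ consists of the safe addressed ABoxes all of whose
preimages of width at most $k$ have an unfolding in $W_{k,r}$.
\end{itemize}
Let $\Gmc_0$ be the addressed ABox $\{A(a)\}$ with $a$ a root.

\begin{lemma}\label{lem:win}
If $M$ does not halt, then for every $k\geq0$ there is an $r$ with
$\Gmc_0\in W_{k,r}$.
\end{lemma}

The proof is by induction on $k$. Against width $k+1$, we unfold a
complete binary $S$-tree whose width exceeds $k+1$, which disables
\eqref{m1} at the root. We then erase its levels in the order given by a
schedule. At each cell, the full width $k+1$ can be spent on at most two
of the three kinds of tasks. On the third, we make progress with the
strategy for width $k$.

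\begin{proof}[Proof of Point~2 of Theorem~\ref{thm:main}]
Suppose that $M$ does not halt, that an ontology $\Omc$ fits $E_M$, and
that $A(x)$ has a linear Datalog rewriting under $\Omc$ over $\Sigma$,
with at most $k$ variables per rule. Then entailment of $A$ is preserved
under homomorphisms between $\Sigma$-ABoxes. Since $\Omc$ fits $e^+$, we
obtain for every $\Sigma$-ABox $\Gmc$:
\begin{description}
\item[($*$)] if for each $\rho\in R$ there is a $y$ with
$\rho(x,y),A(y)\in\Gmc$, then $\Gmc\cup\Omc\models A(x)$.
\end{description}
In particular, every model of $\Omc$ and of an unfolding of $\Gmc$ is a
model of $\Gmc$.

Let $r$ be least such that some $\Gmc\in W_{k,r}$ has a root $a$ with
$\Gmc\cup\Omc\models A(a)$. It exists by Lemma~\ref{lem:win}. By
Lemma~\ref{lem:width}, $\Gmc$ has a preimage of width at most $k$ in which
$A$ is entailed at a root. The same is then true of all unfoldings of this
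preimage. If $r>0$, one of these is in $W_{k,r-1}$. Hence $r=0$.

So $\Gmc$ is consistent with $\Mmc$, and $a$ is neither alive nor faulty.
Take $g$ from Lemma~\ref{lem:neg}. Then $\Cmc\cup\Omc\models A(g(a))$.
Applying ($*$) to $\Cmc\cup\{A(g(a))\}$ and $x=c_0$, we conclude that
$\Cmc\cup\Omc\models A(c_0)$. Thus $\Omc$ does not fit $e^-$, a
contradiction.
\end{proof}

\section{Conclusion}

For the DLs between \ELb{} and \ALCI{} and atomic queries, both fitting
and FO-rewritability can be decided, but their combination cannot. A
terminating procedure that produces rewritable ontologies from examples
must therefore miss some solutions or restrict the ontologies it
considers. Theorem~\ref{thm:char} shows that, for UCQ rewritings and
ABox-AQ examples, the restriction to \ELI{} is enough.

We do not know whether this case remains decidable when the examples use
conjunctive queries. It would also be interesting to classify the fixed
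sets of positive examples for which the problem is decidable. Our proof
depends on the non-linear recursion in $e^+$. Finally, Point~2 of
Theorem~\ref{thm:main} uses that rewritings are preserved under
homomorphisms. It does not cover rewritings with inequality, which become
relevant for DLs with number restrictions.

\appendix

\section{Proofs for Section~\ref{sec:el}}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
``$1\Rightarrow2$'' is trivial.

\smallskip
``$2\Rightarrow3$''. Let $\Omc$ be as in Point~2, and suppose that
$Q(b_0)\in\Bmc_\infty$ for some $(\Bmc,Q(b_0))\in E^-$. Let $K$ bound the
number of variables in each disjunct of a UCQ rewriting of $Q(x)$. For
$0\leq i\leq K$, define a $\Sigma$-ABox $\Umc_i$ with individuals
$\ind(\Bmc)\times\{0,\dots,K\}$ and the following assertions:
\begin{itemize}
\item $r((b,j),(b',j'))$ if $r(b,b')\in\Bmc$ and $|j-j'|\leq1$;
\item $P((b,j))$, for $P\in\Sigma$, if $P(b)\in\Bmc$, or if $j\geq i$ and
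$P(b)\in\Bmc_\infty$.
\end{itemize}
We claim that $\Umc_{i+1}\cup\Omc$ entails all assertions of $\Umc_i$, for
$i<K$. Only the assertions $P((b,i))$ with
$P(b)\in\Bmc_\infty\setminus\Bmc$ need an argument. Choose $\ell$ with
$\Bmc_\ell=\Bmc_{\ell+1}=\Bmc_\infty$, and use induction on the order in
which the rules add assertions to $\Bmc_{\ell+1}$. Let $P(b)$ be added by
(R2) because of $V_a(b)$ and $(\Amc,P(a))\in E^+$. Let $\Umc$ extend
$\Umc_{i+1}$ by the assertions that are already known to be entailed. All
assertions $V_{a'}(b')$ in $\Bmc_{\ell+1}$ stem from (R1), and therefore
\[
\{(a,(b,i))\}\cup\{(a',(b',i+1))\mid a'\in\ind(\Amc),\
V_{a'}(b')\in\Bmc_\infty\}
\]
is an $\Lmc$-simulation from $\Amc$ to $\Umc$. Lemma~\ref{lem:sim} yields
$\Umc\cup\Omc\models P((b,i))$, which proves the claim.

Since $Q((b_0,0))\in\Umc_0$, we obtain
$\Umc_K\cup\Omc\models Q((b_0,0))$. By the choice of $K$, this already
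holds for a sub-ABox of $\Umc_K$ with at most $K$ individuals. The
component of $(b_0,0)$ in this sub-ABox contains no individual $(b,K)$.
The projection $(b,j)\mapsto b$, restricted to that component, is thus an
$\Lmc$-simulation from the sub-ABox to $\Bmc$. By Lemma~\ref{lem:sim},
$\Bmc\cup\Omc\models Q(b_0)$, a contradiction.

\smallskip
``$3\Rightarrow1$''. For all $i$ and each concept name $X$ used in the
sets $\Bmc_i$, there is a finite set $\mathcal D_{X,i}$ of $\Lmc$-concepts
over $\Sigma$ such that, for all ABoxes $\Bmc$, we have $X(b)\in\Bmc_i$ if
and only if $b$ satisfies some member of $\mathcal D_{X,i}$ in $\Bmc$. For
$i=0$, take $\{\top\}$. Whether $X(b)\in\Bmc_{i+1}$ is a fixed monotone
Boolean function of the conditions `$P(b)\in\Bmc$' and `$b$ has a
$\rho$-successor $b'$ with $V_{a'}(b')\in\Bmc_i$'. We obtain
$\mathcal D_{X,i+1}$ by distributing conjunction and existential
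restrictions over disjunction.

Choose $\ell\geq1$ with $\Bmc_\ell=\Bmc_\infty$ for all ABoxes $\Bmc$ in
$E^-$, and set
\[
\Omc=\{D\sqsubseteq P\mid P\in\Sigma\text{ a concept name},\
D\in\mathcal D_{P,\ell}\}.
\]
Applying these CIs to any ABox $\Bmc$, once and in parallel, yields the
extension $\Bmc'$ of $\Bmc$ by the $\Sigma$-assertions in $\Bmc_\ell$. We
have $(\Bmc')_i\subseteq\Bmc_i$ for all $i\leq\ell$, by induction on $i$.
Indeed, for $i<\ell$ the set $\Bmc_{i+1}\supseteq\Bmc_\ell$ contains the
concept assertions of $\Bmc'$ over $\Sigma$, and by the induction
hypothesis it is closed under the rules that define $(\Bmc')_{i+1}$. For
$i=\ell$, this shows that $\Bmc'$ is a model of $\Omc$. Every model of
$\Bmc$ and $\Omc$ is a model of $\Bmc'$. So a UCQ is rewritten by
replacing each atom $P(x)$, $P\in\Sigma$, with the disjunction of
$\mathcal D_{P,\ell}$.

By Point~3, $\Omc$ fits the negative examples. For $(\Amc,Q(a))\in E^+$,
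an induction on $i$ gives $V_{a'}(a')\in\Amc_i$ for all
$a'\in\ind(\Amc)$. Hence $Q(a)\in\Amc_\ell$, and $\Omc$ fits this example
as well.
\end{proof}

\section{Proofs for Section~\ref{sec:undec}}

\begin{proof}[Proof of Lemma~\ref{lem:sched}]
\emph{A normal form.} We represent counter $i$ as the difference $x_i-y_i$
of two registers that are only incremented. Let
$\mathsf{Reg}=\{x_1,y_1,x_2,y_2\}$. We may assume that $M$ is given as a
finite directed graph $(\mathsf{St},\mathsf{Tr})$ without self-loops, with
an initial state $q_0$. Each state $q$ carries a register $\op(q)$ and a
set $Z(q)\subseteq\{1,2\}$, and $Z(q_0)=\{1,2\}$. A \emph{configuration}
is a pair $(q,\nu)$ with $\nu\in\mathbb N^{\mathsf{Reg}}$ and
$Z(q)=\{i\mid\nu(x_i)=\nu(y_i)\}$. A step from $(q,\nu)$ increments
$\op(q)$, follows an edge from $q$, and must again reach a configuration.
To obtain this form, pad each instruction with an increment followed by a
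decrement, and record the outcomes of both zero tests in the state. If $M$
halts, then the computations from $(q_0,\bar0)$ have bounded length.
Otherwise, there is an infinite one.

\smallskip
\emph{From computations to vectors.} Let
$J=\mathsf{Reg}\uplus\mathsf{Tr}$ and $h=|J|$. We work in the group
$\mathbb Z_3^{\mathsf{St}\uplus\mathsf{Reg}}$, whose unit vectors we
denote by $[q]$ and $[x]$. Set $\gamma(x)=[x]$ for $x\in\mathsf{Reg}$ and
$\gamma(q,q')=[q']-[q]-[\op(q)]$ for $(q,q')\in\mathsf{Tr}$. For
$p\in\mathbb N^J$, let
\[
\sigma(p)=[q_0]+\sum_{j\in J}p(j)\,\gamma(j).
\]
We call $p$ \emph{legal} if, for some state $q$,
\begin{enumerate}
\item[(i)] $\sigma(p)=[q]$ and $(q,p|_{\mathsf{Reg}})$ is a configuration,
or
\item[(ii)] $\sigma(p)=[q]+[\op(q)]$.
\end{enumerate}
A \emph{legal path} is a sequence of legal vectors that starts with
$\bar0$ and increments one coordinate in each step.

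For a legal $p$, the $\mathsf{St}$-part of $\sigma(p)$ is a unit vector,
and the $\mathsf{Reg}$-part is zero or a unit vector. In Case~(i),
incrementing an edge coordinate creates an entry $-1$ in the
$\mathsf{Reg}$-part. So the only legal increment is that of $\op(q)$, and
it leads to Case~(ii). In Case~(ii), incrementing a register makes the
$\mathsf{Reg}$-part a sum of two unit vectors, which is illegal.
Incrementing $(q_1,q_2)$ with $q_1\neq q$ creates the entry $-1$ at $q_1$,
as $q_1\neq q_2$. Incrementing $(q,q_2)$ gives the value $[q_2]$, and this
is legal exactly if $(q_2,p|_{\mathsf{Reg}})$ is a configuration. Legal
paths thus follow the computations of $M$, with each step split in two.
They have bounded length if $M$ halts, and otherwise there is an infinite
one.

\smallskip
\emph{From vectors to words.} Identify $J$ with $\{0,\dots,h-1\}$.
\emph{Track $j$} of a word consists of its letters at the positions
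congruent to $j$ modulo $h$. A word $w$ is \emph{sorted} if all its tracks
are in $1^*0^*$, and \emph{open} if each of its $h$ tracks contains a $0$.
Let $p_w(j)$ be the number of ones on track $j$. We define $F$ to contain
all words that are not sorted, and all sorted open words $w$ for which
$p_w$ is not legal.

A finite automaton can check whether a word is sorted and open, and it can
compute $p_w$ modulo $3$. On sorted open words, $p_w(x_i)=p_w(y_i)$ holds
if and only if the first zeros on these two tracks lie in the same block
of $h$ positions. So $F$ is effectively regular. Point~2 is immediate. For
Point~1, note that $\varepsilon$ is sorted and not open, and that a sorted
extension of a sorted open word is open and has the same vector.

For Point~3, let all legal paths have fewer than $\ell$ steps, and set
$m=h(\ell+1)$. The last $\ell+1$ words of a schedule of length $m$ would
contain at most $\ell$ ones each and thus be open. Read backwards, they
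would give a legal path with $\ell$ steps.

For Point~4, take an infinite legal path and start with $0^n$. While the
current word is open, follow the path: to increment coordinate $j$, change
the first $0$ on track $j$ to $1$. Once the word is not open, change the
remaining zeros to ones from left to right. In this second stage, all
words are sorted and not open. No word in either stage is in $F$, so the
reversed sequence is a schedule.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:survive}]
Fix a clean history that ends in $\Tmc$. If $v$ is a leaf, then it is
labeled with $A$. Otherwise, by \eqref{m2}, it suffices to show that
$y=vt$ is alive in $\Tmc|_{2d}$ for each $t\in T$. All nodes used for this
below have depth at most $d+n+1\leq2d$.

If no $S$-path of $n$ inner nodes starts at $y$, then every maximal
$S$-path from $y$ ends in a leaf after fewer than $n$ steps, and $y$ is
alive by \eqref{m1}. So let $y=x_0,\dots,x_{n-1}$ be an $S$-path of inner
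nodes. If some $x_j$ has bit $1$ in $\Tmc$, then $y$ is alive by
\eqref{m2}. Assume, towards a contradiction, that all have bit $0$ in
$\Tmc$.

In the history, the nodes $x_0,x_1,\dots$ are unfolded in this order. Each
has bit $1$ when it has just been unfolded. Its bit later changes to $0$
and stays there, and each step changes at most one bit.

Suppose that $x_j$, with $j<m$, has bit $0$ in some tree of the history.
Then $x_{j+h}$ is an inner node with bit $0$ in the same tree. Otherwise,
$x_j$ has bit $0$ and $x_{j+h}$ has bit $1$, either in this tree or in the
later one in which $x_{j+h}$ has just been unfolded. By Point~2 of
Lemma~\ref{lem:sched}, that is a fault at $v$. Repeating the argument, we
find that some $x_i$ with $i\geq m$ is an inner node of the tree.

When $x_{m-1}$ has just been unfolded, no such $x_i$ is an inner node. At
that moment, the bits of $x_0,\dots,x_{m-1}$ therefore spell $1^m$. They
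then change to $0^m$, one at a time. As there is never a fault at $v$,
they never spell a word from $F$. This gives a schedule of length $m$,
contrary to the choice of $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\eta$ be a clean history with last tree $\Tmc$, and let $g$ be a
homomorphism from $\Tmc|_{2d}$ to $\Bmc'$. We must show that
$A(g(\varepsilon))\in\Bmc'$.

For each leaf $u$ of $\Tmc$ with $|u|\leq2d$, we have $A(g(u))\in\Bmc'$.
So there are a clean history $\eta_u$ with last tree $\Tmc_u$ and a
homomorphism $g_u$ from $\Tmc_u|_{2d}$ to $\Bmc$ with
$g_u(\varepsilon)=g(u)$. If $A(g(u))\in\Bmc$, the history without steps
will do. Extend $\eta$ by carrying out each $\eta_u$ below $u$, one after
the other. Call the resulting history $\eta^*$ and its last tree $\Tmc^*$.

Let $\Umc$ be the restriction of $\Tmc^*$ to the nodes of $\Tmc|_{2d}$ and
the nodes $uu'$ with $u$ as above and $u'$ a node of $\Tmc_u|_{2d}$. Then
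$\Umc$ is a tree of depth at most $4d$ that contains $\Tmc^*|_{2d}$. The
ABoxes $\Bmc$ and $\Bmc'$ have the same role assertions, and every concept
assertion of $\Umc$ comes from some $\Tmc_u|_{2d}$. Hence $g$ and the
$g_u$ combine to a homomorphism from $\Umc$ to $\Bmc$ that maps
$\varepsilon$ to $g(\varepsilon)$. It therefore suffices to show that
$\eta^*$ is clean. Note also that $\Umc$ is consistent with $\Mmc$, as
otherwise $\Bmc$ would violate the $\bot$-CI $D_\Umc\sqsubseteq\bot$.

Suppose that a tree $\Tmc^\circ$ of $\eta^*$ has a fault
$x_0,\dots,x_{\ell-1}$ at $v$, with $|v|\leq d$. As $\eta$ is clean,
$\Tmc^\circ$ comes after $\Tmc$. If $v=uu'$ with $u$ a leaf of $\Tmc$,
then some tree of $\eta_u$ has a fault at $u'$, which is impossible. So
$v$ is an inner node of $\Tmc$.

The nodes $x_j$, as well as their children and grandchildren in
$\Tmc^\circ$, have depth at most $|v|+n+2\leq2d$ and thus belong to
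$\Umc$. If $x_j$ has bit $0$ in $\Tmc^\circ$, it therefore shows $0$ in
$\Umc$. Now let $x_j$ have bit $1$ in $\Tmc^\circ$, and let $t\in T$. Then
$x_jt$ is a leaf of $\Tmc^\circ$, so $x_jt=uu'$ for a leaf $u$ of $\Tmc$
and a node $u'$ of $\Tmc_u$. Both $v$ and $u$ are prefixes of $x_jt$, and
$v$ is an inner node of $\Tmc$. Hence $v$ is a prefix of $u$, and
$|u'|\leq n+1\leq d$. By Lemma~\ref{lem:survive}, $u'$ is alive in
$\Tmc_u|_{2d}$, and so $x_jt$ is alive in $\Umc$. Thus $x_j$ shows $1$ in
$\Umc$.

The path $x_0,\dots,x_{\ell-1},x_{\ell-1}s_1$ now witnesses that $x_0$ is
faulty in $\Umc$. Since $x_0$ is a successor of $v$ along a role from $T$,
this contradicts the consistency of $\Umc$ with $\Mmc$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:win}]
We first record three properties of the classes $W_{k,r}$.
\begin{description}
\item[(W1)] $W_{k,r}$ is closed under preimages. This is because being
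alive and being faulty are preserved under homomorphisms, and a preimage
of a preimage is a preimage.
\item[(W2)] $W_{k,r}\subseteq W_{k,r+1}$. This follows from (W1), using
unfoldings with zero steps.
\item[(W3)] An addressed ABox is in $W_{k,r}$ only if it is safe and all
its components are in $W_{k,r}$. This follows from the definition and
(W1).
\end{description}
We proceed by induction on $k$. The ABox $\Gmc_0$ is safe since
$\varepsilon\notin F$. Its only preimage of width $0$ is empty, so
$\Gmc_0\in W_{0,1}$.

Now let $\Gmc_0\in W_{k,N}$. Choose $H\geq1$ such that the complete binary
tree of depth $H$ has width greater than $k+1$. Fix a schedule
$w_0,\dots,w_H$ of length $H$. For $0\leq j<H$, let
$\pi(j)\in\{1,\dots,H\}$ be the step that erases position $j$. Thus
$w_i[j]=0$ if and only if $\pi(j)\leq i$.

Let $\Gmc$ be an addressed ABox. A \emph{cell of level $j$} is an
individual with address in $S^j$. For $u\in S^j$ and $t\in T$, restrict
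$\Gmc$ to the individuals whose address has the prefix $ut$, and delete
this prefix from their addresses. The components of the result are
\emph{tasks of level $j$}. Every individual is a cell or lies in exactly
one task. Tasks are closed under successors, so an individual is alive (or
faulty) in its task if and only if it is so in $\Gmc$. The $t$-successors
of a cell are roots of tasks, and successors along different roles from
$T$ lie in different tasks.

Suppose that all tasks are in $W_{k,N}$. The \emph{rank} of a task is the
least $r$ such that it is in $W_{k,r}$. For a cell $x$ and $t\in T$, let
$\rk_t(x)$ be the maximum rank of a task that contains a $t$-successor of
$x$. Here and below, the maximum of the empty set is $0$. Set
\[
\mu(x)=\rk_{t_1}(x)\cdot\rk_{t_2}(x)\cdot\rk_{t_3}(x)\leq N^3.
\]
If $\mu(x)=0$, then for some $t\in T$ no $t$-successor of $x$ is alive,
and so $x$ does not show $1$. For $1\leq i\leq H+1$, we say that $\Gmc$ is
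\emph{in phase $i$} if
\begin{description}
\item[(P1)] all cells have level at most $H$, all tasks have level less
than $H$, and no cell of level less than $H$ is labeled with $A$;
\item[(P2)] all tasks are in $W_{k,N}$;
\item[(P3)] if $\pi(j)<i$, then $\mu(x)=0$ for all cells $x$ of level $j$;
\item[(P4)] if $\pi(j)>i$, then the tasks of level $j$ contain no role
assertions.
\end{description}
For $i\leq H$, the \emph{weight} of $\Gmc$ in phase $i$ is the maximum of
$\mu(x)$ over all cells $x$ of level $\pi^{-1}(i)$. If it is $0$, then
$\Gmc$ is also in phase $i+1$. In phase $H+1$, the weight is defined to be
$0$.

\medskip\noindent
\textbf{Claim 1.} If $\Gmc$ is in phase $i$, then $\Gmc$ is safe.

\smallskip
An individual whose address ends in a role from $T$ lies in a task. There,
it is a root or its address still ends in that role. By (P2), it is not
faulty. Now let $x_0,\dots,x_\ell$ be an $S$-path that starts at a root,
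and let $w$ be a word of length $\ell$ such that $x_j$ shows $w[j]$ for
all $j<\ell$. Then $x_j$ is a cell of level $j$, and $\ell\leq H$. If
$\pi(j)<i$, then $w[j]=0$ by (P3). If $\pi(j)>i$, then $w[j]=1$ by (P4).
So $w$ is a prefix of $w_{i-1}$, or $i\leq H$ and $w$ is a prefix of
$w_i$. By Point~1 of Lemma~\ref{lem:sched}, $w\notin F$. Hence no root is
faulty.

\medskip\noindent
\textbf{Claim 2.} If $\Gmc$ is in phase $i$, then so is every preimage of
$\Gmc$, and its weight is at most that of $\Gmc$.

\smallskip
Let $g$ be the address-preserving homomorphism. It maps each task of the
preimage into a task of $\Gmc$ of the same level. This gives (P1) and
(P4). By (W1), it also gives (P2) and $\rk_t(x)\leq\rk_t(g(x))$ for all
cells $x$ and $t\in T$. The rest follows.

\medskip\noindent
\textbf{Claim 3.} If $\Gmc$ is in phase $H+1$ and has width at most $k+1$,
then $\Gmc\in W_{k+1,0}$.

\smallskip
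By Claim~1, $\Gmc$ is safe. By (P1) and (P3), no cell shows $1$, so no
cell satisfies $B$ in the saturation. A cell of level less than $H$ can
thus be alive only through \eqref{m1}. An alive root would therefore be
the root of a complete binary tree of depth $H$ in $\Gmc$. The nodes of
this tree are distinct because their addresses are. This contradicts the
choice of $H$.

\medskip\noindent
\textbf{Claim 4.} If $\Gmc$ is in phase $i\leq H$, has positive weight,
and has width at most $k+1$, then some unfolding of $\Gmc$ is in phase $i$
and has smaller weight.

\smallskip
Let $j=\pi^{-1}(i)$, and fix a path decomposition of $\Gmc$ with bags of
size at most $k+1$. Call a task of level $j$ \emph{wide} if some bag
consists of $k+1$ of its individuals. Every other task of level $j$ has
width at most $k$. If such a task has rank $r>0$, then it has an unfolding
in $W_{k,r-1}$, because it is a preimage of itself. Carry out these
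unfoldings in $\Gmc$, for all non-wide tasks of level $j$ and positive
rank. By (W3), their ranks decrease. All other tasks are unchanged. The
result is therefore in phase $i$, and no value $\rk_t(x)$ has increased.

A cell $x$ of level $j$ has successors in at most two wide tasks of
$\Gmc$. To see this, suppose that it has successors in three wide tasks
$Y_1,Y_2,Y_3$, whose witnessing bags occur in this order. The set
$\ind(Y_1)\cup\{x\}\cup\ind(Y_3)$ is connected and meets the first and the
third of these bags. So it also meets the second. But that bag contains
only individuals of $Y_2$.

Since $|T|=3$, there is a $t\in T$ such that no $t$-successor of $x$ lies
in a wide task. If $\mu(x)>0$, then $\rk_t(x)$ has strictly decreased, and
so has $\mu(x)$. This proves Claim~4.

\medskip
Define the \emph{potential} of an ABox in phase $i$ as its weight plus
$(H+1-i)(N^3+1)$. We show by induction on $\varphi$ that every $\Gmc$ that
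is in some phase $i$ with potential $\varphi$ belongs to
$W_{k+1,\varphi+1}$. By Claim~1, $\Gmc$ is safe. Take a preimage of width
at most $k+1$. By Claim~2, it is in phase $i$ with potential at most
$\varphi$. If $i=H+1$, then it is in $W_{k+1,0}$ by Claim~3. If $i\leq H$
and its weight is $0$, then it is in phase $i+1$ with potential less than
$\varphi$. Otherwise, Claim~4 provides an unfolding with potential less
than $\varphi$. In each case, the induction hypothesis and (W2) show that
the preimage has an unfolding in $W_{k+1,\varphi}$, as required.

Finally, a preimage of $\Gmc_0$ consists of roots and has no role
assertions. Unfold it until no cell of level less than $H$ is labeled with
$A$. All tasks of the result are copies of $\Gmc_0$, so the result is in
phase $1$. Its potential is less than $r=(H+1)(N^3+1)$, and thus it is in
$W_{k+1,r}$. Hence $\Gmc_0\in W_{k+1,r+1}$.
\end{proof}

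\end{document}
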